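# How large must the cliques be? Sharp bounds on the gap between sparse and dense sum-of-squares cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse sum-of-squares (SSOS) certificates are cheaper than general sum-of-squares (SOS) certificates, but more conservative. We determine how much of this conservatism can be removed, at fixed degree, by enlarging the cliques. Fix a chordal sparsity pattern and an extension of it, and let $\rho$ be the least distance in the pattern between two nodes that the extension leaves nonadjacent. In every even degree at least four, the worst-case relative coefficient error made by replacing SOS with SSOS is $\Theta(1/\rho)$, with absolute constants. On deep binary trees, error $\varepsilon$ therefore takes cliques of size $2^{\Theta(1/\varepsilon)}$. If the extension may depend on the polynomial, cliques of size $2^{\Omega(1/\sqrt{\varepsilon})}$ are still needed for an explicit quartic whose pattern has maximum degree four. For sparse polynomial matrices with at least as many variables as rows, we compute the error exactly. For chordal patterns it is $\Theta(1/\rho^2)$.

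## I. Introduction

Correlative sparsity is a standard way to make SOS optimization scale. Following Waki *et al.* [2], one embeds the graph of couplings between variables in a chordal graph, and allows each square to involve only the variables of one clique. Zheng, Fantuzzi and Papachristodoulou [1] compared the resulting SSOS cone with the diagonally dominant (DSOS) and scaled diagonally dominant (SDSOS) cones of [3]. For a chordal pattern $\mathcal E$ they proved

$$\mathrm{DSOS}(\mathcal E)\subset \mathrm{SDSOS}(\mathcal E)\subset \mathrm{SSOS}(\mathcal E)\subseteq \mathrm{SOS}(\mathcal E), \tag{1}$$

together with an analogue for polynomial matrices. In their experiments, the last inclusion cost little or nothing.

That inclusion is known to be strict in general. Nie and Demmel [4, Example 3.5] found a numerical gap on the three-node line graph. Zheng and Fantuzzi [5, Example 2.2] gave a tridiagonal SOS matrix with no clique decomposition, and Nie *et al.* [6] characterized when the sparse hierarchy is tight. Korda, Magron and Ríos-Zertuche [7] proved convergence rates on compact sets when the cliques are fixed and the degree grows. Closest in spirit to our work, Blekherman and Shu [8] computed the error of clique relaxations for quadratic forms on a class of nonchordal graphs, in terms of the shortest chordless cycle. That error vanishes for chordal graphs.

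We ask how far (1) can be improved by using a larger chordal graph $\hat{\mathcal E}\supseteq\mathcal E$. The cone $\mathrm{SSOS}(\hat{\mathcal E})$ grows with $\hat{\mathcal E}$ and eventually contains $\mathrm{SOS}(\mathcal E)$, but we know of no earlier rate for this process. We measure the gap by the relative change in coefficients needed to make an SOS polynomial SSOS, and obtain three results.

1. For every chordal pattern, every extension and every degree $2d\ge4$, the gap is $\Theta(1/\rho)$, where $\rho$ is the length of the shortest missing edge (Theorem 1). Hence graph powers are optimal extensions, up to a constant factor in the error.
2. An explicit $n$-variate quartic with cliques of size three has error $\Omega(1/\log^2 n)$ for every chordal extension with cliques of size at most $n/16$ (Theorem 2).
3. For $r\times r$ polynomial matrices in at least $r$ variables, the gap is given exactly by an $r\times r$ semidefinite program. One quadratic matrix is the worst case for all extensions at once (Theorem 3).

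The upper bound in Theorem 1 uses Baker's shifting technique [9]. The main construction is the matching lower bound, which must work on a bare line graph. It uses a degree-four SOS version of the Modica–Mortola estimate for phase transitions [10].

Section II fixes notation and collects basic facts. Section III proves the sharp bound, Section IV treats extensions tailored to one polynomial, and Section V treats polynomial matrices. Section VI gives examples and Section VII concludes.

## II. Preliminaries

### A. Sparse SOS cones and the gap between them

Let $\mathcal G(\mathcal V,\mathcal E)$ be a graph on $\mathcal V=\{1,\dots,n\}$. It is *chordal* if every cycle of length at least four has a chord. We write $p=\sum_\alpha p_\alpha x^\alpha$ and $\|p\|_1=\sum_\alpha|p_\alpha|$.

The cone $\mathrm{SOS}_{n,2d}(\mathcal E)$ consists of the SOS polynomials of degree at most $2d$ in which the variables of each monomial form a clique of $\mathcal E$. The cone $\mathrm{SSOS}_{n,2d}(\mathcal E)$ consists of the sums $\sum_k g_k^2$ in which each $g_k$ has degree at most $d$ and involves only the variables of one clique. For chordal graphs, this agrees with the Gram matrix definition by [1, Theorem 2].

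An *extension* of $\mathcal E$ is an edge set $\hat{\mathcal E}\supseteq\mathcal E$ on the same nodes. The length of its shortest missing edge is

$$\rho=\min\{\operatorname{dist}_{\mathcal E}(i,j): i\ne j,\ (i,j)\notin\hat{\mathcal E}\}\in\{2,3,\dots,\infty\}.$$

For a cone $K$, define

$$\operatorname{err}(p,K)=\inf\{\varepsilon\ge 0:\ \exists q\in K \text{ with } |q_\alpha-p_\alpha|\le\varepsilon|p_\alpha| \text{ for all }\alpha\}.$$

The *gap* is

$$\Gamma_{2d}(\mathcal E,\hat{\mathcal E})=\sup_{p\in \mathrm{SOS}_{n,2d}(\mathcal E)}\operatorname{err}\big(p,\mathrm{SSOS}_{n,2d}(\hat{\mathcal E})\big).$$

These errors do not depend on the units of the variables, and they are at most $1$ because $q=0$ is allowed. An SSOS polynomial within error $\varepsilon$ of $p$ certifies that $p\ge-\varepsilon\|p\|_1$ on $[-1,1]^n$.

### B. Chordal graphs

We use two published facts.

**(F1)** If $\mathcal E$ is chordal and $R$ is odd, then the graph $\mathcal E^R$ joining all nodes at distance at most $R$ is chordal [11].

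**(F2)** A chordal graph with nonnegative node weights has a clique whose removal leaves no component with more than half of the total weight [12].

Choose a root in each connected component of $\mathcal E$, and let $\operatorname{lev}(v)$ be the distance from $v$ to its root. The next lemma is a standard property of this layering; see [13].

**Lemma 1.** *Let $\mathcal E$ be chordal and $M\ge2$. If a connected set of nodes lies within $M-1$ consecutive levels, then any two of its nodes are at distance at most $2M-1$ in $\mathcal E$.*

*Proof.* Let $j$ be the lowest level that the set meets. If $j=0$, connect the two nodes through the root. Otherwise, let $\mathcal C$ be the component containing the set in the subgraph induced by the levels $\ge j$.

The neighbours of $\mathcal C$ at level $j-1$ form a clique. Indeed, two nonadjacent ones could be joined by a shortest path with interior in $\mathcal C$, and by a shortest path with interior in the levels $\le j-2$. These paths would form a chordless cycle of length at least four. Every node of the set reaches this clique in at most $M-1$ steps, which gives the bound. ∎

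### C. Sums of squares in disjoint variables

The following is folklore; compare [14].

**Lemma 2.** *Let $f=\sum_k f_k$ be SOS, where the $f_k$ have degree at most $2d$ and involve disjoint sets of variables. Then $f$ is a sum of SOS polynomials, each in one of these sets of variables.*

*Proof.* Let $\gamma_k=\sup\{\gamma: f_k-\gamma\text{ is SOS}\}$. Setting the other variables to zero shows that this set is nonempty. The supremum is finite, and it is attained because the SOS cone is closed. It suffices to prove $\sum_k\gamma_k\ge0$.

Otherwise, choose $\gamma_k'>\gamma_k$ with $\sum_k\gamma_k'<0$. By separation, there are linear functionals $\Lambda_k$, nonnegative on squares of degree at most $2d$, with $\Lambda_k(f_k-\gamma'_k)<0$. After adding a small multiple of a point evaluation and rescaling, we have $\Lambda_k(1)=1$.

The product functional $\Lambda=\bigotimes_k\Lambda_k$ is nonnegative on squares, since its moment matrix is a principal submatrix of a Kronecker product of positive semidefinite (PSD) matrices. But $\Lambda(f)=\sum_k\Lambda_k(f_k)<0$, a contradiction. ∎

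## III. The gap between SSOS and SOS polynomials

For quadratics with a chordal pattern the gap is zero [1]. In all higher degrees it is determined by $\rho$, up to an absolute constant.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every chordal $\mathcal E$, every extension $\hat{\mathcal E}$ and every $d\ge2$,*

$$\frac c\rho\ \le\ \Gamma_{2d}(\mathcal E,\hat{\mathcal E})\ \le\ \frac5\rho .$$

If $\rho=\infty$, each component of $\mathcal E$ is a clique of $\hat{\mathcal E}$, and the gap is zero by Lemma 2. In the rest of the proof we assume $\rho<\infty$.

### A. Proof of the upper bound

We may assume $\rho\ge6$. Put $M=\lfloor\rho/2\rfloor$ and let $p\in\mathrm{SOS}_{n,2d}(\mathcal E)$. For $i=0,\dots,M-1$, obtain $p^{(i)}$ from $p$ by setting $x_v=0$ whenever $\operatorname{lev}(v)\equiv i \pmod M$.

Each $p^{(i)}$ is SOS, and each of its monomials involves only one component of the graph on the remaining nodes. Since $2M-1<\rho$, Lemma 1 shows that these components are cliques of $\hat{\mathcal E}$. By Lemma 2, every $p^{(i)}$ lies in $\mathrm{SSOS}_{n,2d}(\hat{\mathcal E})$, and hence so does $q=\frac1M\sum_i p^{(i)}$.

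The variables of a monomial of $p$ occupy at most two levels, so the monomial survives in at least $M-2$ of the $p^{(i)}$. The relative error of $q$ is therefore at most $2/M\le4/(\rho-1)\le5/\rho$. ∎

### B. A chain that transmits a value at linear cost

For the lower bound, we must force the two ends of a line graph of length $k$ to agree. The obvious majorant of $(t_0-t_k)^2$ is $k\sum_j(t_j-t_{j+1})^2$. Its coefficients have total size of order $k^2$, which would give only $\Omega(1/\rho^2)$. We now build a quartic majorant of total size $O(k)$.

For even $k\ge2$ and $0\le j<k$, put

$$u_j=\tfrac13(t_j+t_{j+1}),\qquad v_j=(-1)^j(t_j-t_{j+1}),\qquad w_j=(u_j^2-1)^2+(v_j^2-1)^2.$$

Define $F_k=k\,w_0+\sum_{j<k}w_j$, and set $F_0=0$.

**Lemma 3.** *There is an absolute constant $C_0$ such that $C_0F_k-(t_0-t_k)^2$ is SOS for every even $k\ge 0$.*

*Proof.* Assume $k\ge2$. Write $f\preceq g$ if $g-f$ is SOS, and $f\lesssim g$ if $f\preceq Cg$ for an absolute constant $C$. We use $\pm2fg\preceq \eta f^2+\eta^{-1}g^2$, for $\eta>0$, without comment.

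*Step 1: two inequalities.* For linear forms $y,y'$, put

$$\delta=y-y',\qquad h=y^2-1,\qquad h'=y'^2-1,\qquad H=h^2+h'^2.$$

Expanding gives

$$\delta^4=4\delta^2+2\delta^2(h+h')-(h-h')^2 .$$

Using first $2\delta^2(h+h')\preceq\frac12\delta^4+2(h+h')^2$, and then $-2\delta^2(h+h')\preceq\delta^4+(h+h')^2$, we obtain

$$\delta^4\preceq8\delta^2+8H, \tag{2}$$

$$2\delta^2\preceq\delta^4+H. \tag{3}$$

*Step 2: neighbouring edges agree.* Let $\delta=u_j-u_{j+1}$. The definitions give $v_j-v_{j+1}=\pm3\delta$. Let $H_u$ and $H_v$ be the values of $H$ for the pairs $(u_j,u_{j+1})$ and $(v_j,v_{j+1})$.

Inequality (2) for the second pair reads $81\delta^4\preceq72\delta^2+8H_v$, so $\delta^4\preceq\delta^2+H_v$. Substituting this in (3) for the first pair gives $\delta^2\preceq H_u+H_v$. Hence

$$(u_j-u_{j+1})^2+(v_j-v_{j+1})^2\preceq10\,(w_j+w_{j+1}). \tag{4}$$

*Step 3: telescoping.* Put $N=k-1$, and let $y_0,\dots,y_N$ be either $u_0,\dots,u_N$ or $v_0,\dots,v_N$. Write $h_j=y_j^2-1$, $\delta_j=y_j-y_{j+1}$ and $\Phi(y)=3y-y^3$. Then

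$$y_0\big(\Phi(y_j)-\Phi(y_{j+1})\big)=\tfrac12\,(y_0\delta_j)\,(\delta_j^2-3h_j-3h_{j+1}).$$

Since $(y_0\delta_j)^2=\delta_j^2+h_0\delta_j^2$, the squares of both factors on the right are $\lesssim h_0^2+\delta_j^2+\delta_j^4+h_j^2+h_{j+1}^2$. By (2) and (4), this is $\lesssim w_0+w_j+w_{j+1}$. Summing over $j<N$ gives

$$y_0\big(\Phi(y_0)-\Phi(y_N)\big)\lesssim F_k. \tag{5}$$

With $\Delta=y_0-y_N$, we have the identity

$$\Delta^2=y_0\big(\Phi(y_0)-\Phi(y_N)\big)+h_0^2-\tfrac12h_N(h_0+h_N)+\tfrac12h_N\Delta^2 .$$

By (2), its last term satisfies

$$\tfrac12h_N\Delta^2\preceq\tfrac1{16}\Delta^4+h_N^2\preceq\tfrac12\Delta^2+\tfrac12h_0^2+\tfrac32h_N^2.$$

Moving $\frac12\Delta^2$ to the left and using (5), we get $\Delta^2\lesssim F_k$.

Finally, since $k$ is even, $t_0-t_k=\frac32(u_0-u_N)+\frac12(v_0-v_N)$. Thus $(t_0-t_k)^2\lesssim F_k$. ∎

### C. Proof of the lower bound

*The polynomial.* Take a path of length $\rho$ in $\mathcal E$ whose ends are distinct and nonadjacent in $\hat{\mathcal E}$. Name its variables $a,t_0,\dots,t_\ell,b$, where $\ell=\rho-2$. Let $k\in\{\ell-1,\ell\}$ be even, and put

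$$s=4t_0-7,\qquad s'=4t_\ell-7,\qquad F=32\big(C_0F_k+(t_k-t_\ell)^2\big).$$

By Lemma 3, $F-(s-s')^2$ is SOS. Define

$$p=(a^2+s)^2+2b^4-2s'b^2+F. \tag{6}$$

This quartic couples only consecutive variables of the path, and $\|p\|_1\le C_1\rho$ for an absolute constant $C_1$. It is SOS, because

$$p=(a^2+s-b^2)^2+(s-s'+b^2)^2+2a^2b^2+\big[F-(s-s')^2\big].$$

*Four zeros of $F$.* For $\tau\in\{2,1,-1,-2\}$, let $t^{(\tau)}$ be the point with $t_j=2/\tau$ for odd $j<k$, and $t_j=\tau$ for all other $j$. Since $\tau+2/\tau=\pm3$ and $\tau-2/\tau=\pm1$, the polynomial $F$ vanishes at these four points. There $s=s'$, with values $1,-3,-11,-15$, respectively.

Let $g(t)$ be affine, and write $g_\tau=g(t^{(\tau)})$. Since $t^{(-\tau)}=-t^{(\tau)}$, we have $g_2=g_1+g_{-1}-g_{-2}$. Thus $g_2^2\le3(g_1^2+g_{-1}^2+g_{-2}^2)$, and consequently

$$-\sum_\tau (s\,g^2)(t^{(\tau)})\ge0 . \tag{7}$$

*A separating functional.* Set the variables outside the path to zero. A polynomial of degree at most four in which no monomial contains both $a$ and $b$ can be written uniquely as

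$$f=\sum_{i=0}^4a^if_i(t)+\sum_{i=1}^4b^i\tilde f_i(t).$$

Define

$$\Lambda(f)=\sum_\tau\big(f_0-sf_2+s^2f_4\big)(t^{(\tau)})+\sum_{i=1}^42^{-i/2}\tilde f_i(t^{(2)}).$$

On polynomials in $(t,b)$, the functional $\Lambda$ is a sum of four point evaluations, with $b=1/\sqrt2$ for $\tau=2$ and $b=0$ otherwise. It is therefore nonnegative on their squares.

A quadratic in $(a,t)$ has the form $\phi=\phi_0+a\phi_1+a^2\phi_2$, where the $\phi_i$ depend only on $t$ and $\phi_1$ is affine. By (7),

$$\Lambda(\phi^2)=\sum_\tau\big((\phi_0-s\phi_2)^2-s\phi_1^2\big)(t^{(\tau)})\ge0 .$$

Now let $q\in\mathrm{SSOS}_{n,2d}(\hat{\mathcal E})$ have degree at most four. Leading forms of squares cannot cancel, so $q$ is a sum of squares of quadratics, each of which omits $a$ or $b$. Hence $\Lambda(q)\ge0$.

On the other hand, $\Lambda$ vanishes on $(a^2+s)^2$ and on $F$, so $\Lambda(p)=\frac12-1=-\frac12$. Moreover $|\Lambda(x^\alpha)|\le\Lambda(a^4)=356$ for every monomial on which $\Lambda$ is defined. Therefore

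$$\|p-q\|_1\ \ge\ \frac1{712}\ \ge\ \frac{\|p\|_1}{712\,C_1\,\rho}. \tag{8}$$

Any $q$ within relative error $\varepsilon$ of $p$ has degree at most four and satisfies $\|p-q\|_1\le\varepsilon\|p\|_1$. This proves Theorem 1 with $c=1/(712\,C_1)$. ∎

**Remark 1.** By (8), for $d=2$ the theorem also holds when the error is measured by $\|p-q\|_1/\|p\|_1$.

**Remark 2.** SDSOS polynomials are sums of squares of binomials. The middle inclusion in (1) does not extend to trinomials. On the line graph with variables $a,s,b$, the polynomial $(a^2+s-b^2)^2+2a^2b^2$ is sparse. The functional above, with $b=1$ in place of $1/\sqrt2$, takes the value $-1$ on it, so it is not SSOS.

### D. Optimal chordal extensions

Let $\omega(R)$ be the largest size of a set of nodes with pairwise distances at most $R$ in $\mathcal E$. Let $m(\varepsilon)$ be the least possible size of the largest clique in a chordal extension with $\Gamma_{2d}(\mathcal E,\hat{\mathcal E})\le\varepsilon$.

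**Corollary 1.** *For every chordal $\mathcal E$, every $d\ge2$ and $0<\varepsilon\le1$,*

$$\omega\big(c/(2\varepsilon)\big)\le m(\varepsilon)\le\omega(6/\varepsilon).$$

*Proof.* A gap of at most $\varepsilon$ forces $\rho\ge c/\varepsilon$, so every set of diameter at most $c/(2\varepsilon)$ is a clique of $\hat{\mathcal E}$. Conversely, let $R$ be the least odd integer with $R+1\ge5/\varepsilon$. Then $R\le6/\varepsilon$, the extension $\mathcal E^R$ is chordal by (F1), and it has $\rho\ge R+1$. ∎

## IV. Extensions tailored to one polynomial

The polynomial (6) depends on which edge is missing. One might hope to keep the cliques small by choosing $\hat{\mathcal E}$ after seeing $p$. The next result shows that this also fails.

**Theorem 2.** *For every $D\ge4$ there are a chordal pattern $\mathcal E$ on $n=2^{D+2}-3$ nodes, with maximal cliques of size three and maximum degree four, and a quartic $p\in\mathrm{SOS}_{n,4}(\mathcal E)$ with the following property. For every $d\ge2$ and every chordal extension $\hat{\mathcal E}$ with cliques of size at most $2^{D-2}$,*

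$$\operatorname{err}\big(p,\mathrm{SSOS}_{n,2d}(\hat{\mathcal E})\big)\ge\frac1{144D^2}.$$

*Proof.* Take two complete binary trees of depth $D$, join each pair of siblings, and identify the two roots to a node $o$. The resulting graph consists of triangles glued at cut nodes, so it is chordal. Let $\mathcal A$ and $\mathcal B$ be the leaf sets of the two trees, each of size $N=2^D$.

Put $z_v=x_v^2$ on $\mathcal A$, $z_v=-x_v^2$ on $\mathcal B$, and $z_v=x_v$ elsewhere. For a triangle $T$ with parent $v$ at depth $j$ and children $v',v''$, put

$$\mu_T=2^{-j},\qquad e_T=z_v-\tfrac12(z_{v'}+z_{v''}).$$

Define

$$p=D\sum_T\mu_Te_T^2-x_o^2 .$$

The weights in each tree sum to $D$, so $\|p\|_1\le8D^2+1\le9D^2$.

Let $A$ and $B$ be the averages of $x_v^2$ over $\mathcal A$ and $\mathcal B$. The sum $\sum\mu_Te_T$ telescopes to $x_o-A$ in the first tree and to $x_o+B$ in the second. The Cauchy–Schwarz inequality, in the form of Lagrange's identity, gives

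$$p\succeq(x_o-A)^2+(x_o+B)^2-x_o^2=(x_o-A+B)^2+2AB .$$

Since $AB$ is SOS, so is $p$.

Next we find large sets of leaves that $\hat{\mathcal E}$ does not connect. Apply (F2) to $\hat{\mathcal E}$ with unit weights on $\mathcal A$ and zero weights elsewhere. After removing at most $N/4$ nodes, each component contains at most $N/2$ nodes of $\mathcal A$.

Some union of components contains between $N/4$ and $N/2$ nodes of $\mathcal A$: take one component with at least $N/4$ if there is one, and otherwise add components until $N/4$ is reached. The other components together also contain at least $N/4$ nodes of $\mathcal A$. One of these two groups contains at least $3N/8$ nodes of $\mathcal B$. We thus obtain $\mathcal A'\subseteq\mathcal A$ and $\mathcal B'\subseteq\mathcal B$, each of size at least $N/4$, with no edge of $\hat{\mathcal E}$ between them.

Suppose $q=\sum_k\sigma_k$ is within relative error $\varepsilon$ of $p$, where each $\sigma_k$ is SOS in the variables of a clique. Like $p$, the polynomial $q$ is a quadratic form in $z$. After averaging over sign changes of the leaf variables, each $\sigma_k$ is a polynomial in $z$. It satisfies $0\le\sigma_k\le q$ on the cone

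$$Z=\{z: z_v\ge0\text{ on }\mathcal A,\ z_v\le0\text{ on }\mathcal B\}.$$

Restricting to the rays of $Z$, which has nonempty interior, shows that each $\sigma_k$ is a quadratic form in $z$.

Define a point $\zeta$ by $\zeta_v=N/|\mathcal A'|$ on $\mathcal A'$, $\zeta_v=N/|\mathcal B'|$ on $\mathcal B'$, and $\zeta_v=0$ on the other leaves. Extend it by the equations $e_T(\zeta)=0$. Both trees give $\zeta_o=1$, and all coordinates lie in $[0,4]$. As a form in $z$, the polynomial $p$ takes the value $-1$ at $\zeta$.

Every clique misses $\mathcal B'$ or $\mathcal A'$. In the first case $\zeta$ agrees on that clique with a point of $Z$, and in the second case $-\zeta$ does. Since $\sigma_k(\zeta)=\sigma_k(-\zeta)$, it follows that $q(\zeta)\ge0$. Therefore

$$1\le q(\zeta)-p(\zeta)\le16\,\varepsilon\|p\|_1\le144D^2\varepsilon. \qquad ∎$$

## V. Extension to sparse matrix-valued polynomials

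Now let $\mathcal E\subseteq\hat{\mathcal E}$ be graphs on $\{1,\dots,r\}$, with $\mathcal E$ nonempty. An $r\times r$ polynomial matrix $P$ is SOS if $P_{ij}=v_d^{\mathsf T}Q_{ij}v_d$ for a PSD block matrix $Q$, where $v_d(x)$ lists the monomials of degree at most $d$.

The cone $\mathrm{SOS}^r_{n,2d}(\mathcal E)$ requires $P_{ij}=0$ for distinct nodes that are nonadjacent in $\mathcal E$. The cone $\mathrm{SSOS}^r_{n,2d}(\hat{\mathcal E})$ requires $Q_{ij}=0$ for distinct nodes that are nonadjacent in $\hat{\mathcal E}$. For chordal $\hat{\mathcal E}$, this is equivalent to a clique decomposition [1, Theorem 3].

Define the gap $\Gamma^{\rm mat}(\mathcal E,\hat{\mathcal E})$ between these cones as in Section II, using all coefficients of all entries. Let $\theta$ be the value of the semidefinite program

$$\max\big\{\kappa:\ W\succeq0,\ W_{ii}=1,\ W_{ij}\ge\kappa\text{ on }\mathcal E,\ W_{ij}=0\text{ if }i\ne j\text{ and }(i,j)\notin\hat{\mathcal E}\big\}. \tag{9}$$

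Note that $0\le\theta\le1$.

**Theorem 3.** *For all such $\mathcal E\subseteq\hat{\mathcal E}$, chordal or not, and all $n,d\ge1$,*

$$\Gamma^{\rm mat}(\mathcal E,\hat{\mathcal E})\le\frac{1-\theta}{1+\theta}.$$

*If $n\ge r$, equality holds, and it is attained by a quadratic matrix that depends only on $\mathcal E$.*

*Proof.* Let $W$ be optimal in (9), and let $P\in\mathrm{SOS}^r_{n,2d}(\mathcal E)$ have Gram matrix $Q\succeq0$. The matrix with blocks $\frac2{1+\theta}W_{ij}Q_{ij}$ is PSD by the Schur product theorem, and it has the pattern $\hat{\mathcal E}$. It represents $P$ with each nonzero entry multiplied by a number in $[\frac{2\theta}{1+\theta},\frac2{1+\theta}]$. This proves the upper bound.

For $n\ge r$, define $P$ by

$$y^{\mathsf T}P(x)\,y=\Big(\sum_{i=1}^rx_iy_i\Big)^2+\sum_{i<j,\ (i,j)\notin\mathcal E}(x_jy_i-x_iy_j)^2 .$$

This is an SOS matrix. Off the diagonal, $P_{ij}=x_ix_j$ on $\mathcal E$ and $P_{ij}=0$ elsewhere. The entry $P_{ii}$ is $x_i^2$ plus the sum of $x_j^2$ over the other non-neighbours $j$ of $i$.

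Let $P'\in\mathrm{SSOS}^r_{n,2d}(\hat{\mathcal E})$ be within relative error $\varepsilon$ of $P$. Factoring its sparse Gram matrix gives polynomial vectors $g_i$ with $P'_{ij}=g_i^{\mathsf T}g_j$. If $i\ne j$ are nonadjacent in $\hat{\mathcal E}$, every coefficient vector of $g_i$ is orthogonal to every coefficient vector of $g_j$.

Since $P'_{ii}$ is a quadratic form, $g_i=\sum_kx_kg_{ik}$ is linear. For $(i,j)\in\mathcal E$, the monomial $x_j^2$ is absent from $P'_{ii}$, so $g_{ij}=0$. The coefficient of $x_ix_j$ in $P'_{ij}$ is therefore $g_{ii}^{\mathsf T}g_{jj}$.

It follows that the PSD matrix $(g_{ii}^{\mathsf T}g_{jj})_{i,j}$ has the pattern $\hat{\mathcal E}$, diagonal entries at most $1+\varepsilon$, and entries at least $1-\varepsilon$ on $\mathcal E$. Raise its diagonal entries to $1+\varepsilon$ and divide by $1+\varepsilon$. The result is feasible in (9), so $\theta\ge\frac{1-\varepsilon}{1+\varepsilon}$. Equivalently, $\varepsilon\ge\frac{1-\theta}{1+\theta}$. ∎

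**Corollary 2.** *If $\mathcal E$ is chordal, $n\ge r$, $d\ge1$ and $4\le\rho<\infty$, then*

$$\tan^2\frac{\pi}{4\rho}\ \le\ \Gamma^{\rm mat}(\mathcal E,\hat{\mathcal E})\ \le\ \tan^2\frac{\pi}{2\lfloor\rho/2\rfloor}.$$

*Proof.* An optimal $W$ is the Gram matrix of unit vectors that make an angle of at most $\arccos\theta$ along each edge of $\mathcal E$. Two of them, at distance $\rho$, are orthogonal. Hence $\theta\le\cos\frac\pi{2\rho}$.

For the other direction we use a sine window, as in IMS localization [15]. Let $M=\lfloor\rho/2\rfloor$. For each integer $i$ and each component $\mathcal C$ of the subgraph induced by the levels $i+1,\dots,i+M-1$, let $f_{i,\mathcal C}\in\mathbb R^r$ have entries $\sin\big(\pi(\operatorname{lev}(v)-i)/M\big)$ on $\mathcal C$ and zero elsewhere.

By Lemma 1, the PSD matrix $W=\frac2M\sum_{i,\mathcal C} f_{i,\mathcal C}f_{i,\mathcal C}^{\mathsf T}$ has the pattern $\hat{\mathcal E}$. Its entries equal $1$ on the diagonal and on edges of $\mathcal E$ within a level. They equal $\cos\frac\pi M$ on the other edges of $\mathcal E$. So $\theta\ge\cos\frac\pi M$.

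Both bounds now follow from Theorem 3 and the identity $\frac{1-\cos\varphi}{1+\cos\varphi}=\tan^2\frac\varphi2$. ∎

The matrix rate is faster because $y^{\mathsf T}P(x)y$ is homogeneous in $y$, which permits a smooth cut-off. Theorem 1 shows that for general polynomials nothing improves on the abrupt cut-off of Section III-A by more than a constant factor.

## VI. Examples

### A. Banded, tree and block-arrow patterns

Let $d\ge2$, and let $\varepsilon$ be smaller than a suitable absolute constant. Corollary 1 gives the following clique sizes.

| Pattern | Optimal clique size $m(\varepsilon)$ |
|---|---|
| Banded, with edges $1\le\lvert i-j\rvert\le w$ | $\Theta(\min\{n,w/\varepsilon\})$ |
| Complete binary tree of depth $D$ | $2^{\Theta(\min\{D,1/\varepsilon\})}$ |
| Star or block-arrow | $n$ |

The Broyden example of [1] is banded with $w=2$, and its copositive example has a block-arrow pattern.

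### B. Scalar polynomials on a star

For $\hat{\mathcal E}=\mathcal E$, the gap can approach its trivial bound $1$ even with cliques of size two. Consider the sextic

$$p_\gamma=\gamma t^2+\sum_{i=1}^N\big[(4^i+4^{-i}t^4)\,y_i^2-2t^2y_i\big].$$

For $t\ne0$, its minimum over $y$ is

$$t^2\Big(\gamma-\sum_i\frac1{4^i/t^2+t^2/4^i}\Big)\ge\Big(\gamma-\frac83\Big)t^2.$$

Thus $p_3$ is nonnegative. It is quadratic in $y$, and PSD univariate polynomial matrices are SOS [16], so $p_3$ is SOS.

Suppose $\sum_i\sigma_i(t,y_i)$, with each $\sigma_i$ SOS, is within relative error $\varepsilon<1$ of $p_\gamma$, where $\gamma\ge0$. The polynomials $\sigma_i(t,0)$ are nonnegative and sum to a multiple of $t^2$. Hence $\sigma_i(t,0)=\kappa_it^2$, with $\sum_i\kappa_i\le(1+\varepsilon)\gamma$.

Evaluating $\sigma_i$ at $t=2^i$ gives $\kappa_i+2(1+\varepsilon)y^2-2(1-\varepsilon)y\ge0$ for all $y\ge0$. Minimizing over $y$ and summing over $i$, we obtain

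$$\gamma\ge\frac N2\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^2 .$$

So the least feasible $\gamma$ is at most $3$ for SOS and at least $N/2$ for SSOS. Taking $\gamma=3$ also gives $\Gamma_6(\mathcal E,\mathcal E)\ge1-2\sqrt{6/N}$.

### C. Polynomial matrices on a tree

Let $\hat{\mathcal E}=\mathcal E$ be a tree whose adjacency matrix $A$ has spectral radius $\lambda$. The matrix $I+A/\lambda$ is feasible in (9). Conversely, testing any feasible $W$ on the Perron vector with alternating signs gives $\kappa\lambda\le1$. Hence $\theta=1/\lambda$, and for $n\ge r$,

$$\Gamma^{\rm mat}(\mathcal E,\mathcal E)=\frac{\lambda-1}{\lambda+1}.$$

For the $r$-node star, $\lambda=\sqrt{r-1}$.

## VII. Conclusion

At fixed degree, the worst-case loss of SSOS certificates on a chordal pattern is governed by the shortest edge missing from the extension. It is of order $1/\rho$ for polynomials of degree at least four, and of order $1/\rho^2$ for polynomial matrices with at least as many variables as rows. Enlarging the cliques is therefore efficient on banded patterns and exponentially expensive on binary trees. On stars, no extension short of the complete graph brings the gap below a fixed constant.

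We have not determined the sharp rate when the extension is tailored to one scalar polynomial. For chordal patterns of maximum degree four, Theorems 1 and 2 place the worst-case clique size between $2^{\Omega(1/\sqrt\varepsilon)}$ and $2^{O(1/\varepsilon)}$. Finding the correct exponent remains open.

## References

[1] Y. Zheng, G. Fantuzzi and A. Papachristodoulou, "Sparse sum-of-squares (SOS) optimization: A bridge between DSOS/SDSOS and SOS optimization for sparse polynomials," arXiv:1807.05463, 2018.

[2] H. Waki, S. Kim, M. Kojima and M. Muramatsu, "Sums of squares and semidefinite program relaxations for polynomial optimization problems with structured sparsity," *SIAM J. Optim.*, vol. 17, 2006.

[3] A. A. Ahmadi and A. Majumdar, "DSOS and SDSOS optimization: More tractable alternatives to sum of squares and semidefinite optimization," *SIAM J. Appl. Algebra Geom.*, vol. 3, 2019.

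[4] J. Nie and J. Demmel, "Sparse SOS relaxations for minimizing functions that are summations of small polynomials," arXiv:math/0606476.

[5] Y. Zheng and G. Fantuzzi, "Sum-of-squares chordal decomposition of polynomial matrix inequalities," arXiv:2007.11410.

[6] J. Nie, Z. Qu, X. Tang and L. Zhang, "A characterization for tightness of the sparse Moment-SOS hierarchy," preprint, 2024.

[7] M. Korda, V. Magron and R. Ríos-Zertuche, "Convergence rates for sums-of-squares hierarchies with correlative sparsity," arXiv:2303.14824.

[8] G. Blekherman and K. Shu, "Sums of squares and sparse semidefinite programming," arXiv:2010.11311.

[9] B. S. Baker, "Approximation algorithms for NP-complete problems on planar graphs," *J. ACM*, vol. 41, 1994.

[10] L. Modica and S. Mortola, "Un esempio di Γ-convergenza," *Boll. Un. Mat. Ital. B*, vol. 14, 1977.

[11] R. Balakrishnan and P. Paulraja, "Powers of chordal graphs," *J. Austral. Math. Soc. Ser. A*, vol. 35, 1983.

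[12] J. R. Gilbert, D. J. Rose and A. Edenbrandt, "A separator theorem for chordal graphs," *SIAM J. Algebraic Discrete Methods*, vol. 5, 1984.

[13] A. Brandstädt, V. Chepoi and F. Dragan, "Distance approximating trees for chordal and dually chordal graphs," *J. Algorithms*, vol. 30, 1999.

[14] M. Kojima, S. Kim and H. Waki, "Sparsity in sums of squares of polynomials," *Math. Program.*, vol. 103, 2005.

[15] H. L. Cycon, R. G. Froese, W. Kirsch and B. Simon, *Schrödinger Operators*. Springer, 1987.

[16] M.-D. Choi, T.-Y. Lam and B. Reznick, "Real zeros of positive semidefinite forms. I," *Math. Z.*, vol. 171, 1980.
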